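# The joint law and the random partition of local Dirichlet processes

Claude

*Autonomous unpublished manuscript*

**Abstract** The local Dirichlet process (lDP) of Chung and Dunson has a Dirichlet process (DP) law at each predictor value and an explicit correlation at each pair of values. We determine its joint law at any number of predictor values. We do so for an extension in which an arbitrary non-negative kernel replaces the indicator of a neighborhood, while the marginals remain exactly Dirichlet, or more generally Pitman–Yor. We then study the number of clusters. For the lDP with uniform locations, its mean is bounded on both sides with the same leading term, uniformly in the sample size, the design and the neighborhood size. For random predictors we obtain the growth constant, the limit law, and a necessary and sufficient condition for that law to be Gaussian. In contrast with the DP, the isotropic lDP has a non-Gaussian limit.

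**Keywords** Dependent Dirichlet process · Kernel stick-breaking · Number of clusters · Pitman–Yor process · Random partition

## 1 Introduction

Much of the appeal of the Dirichlet process (DP) of Ferguson (1973) comes from the fact that its clustering is completely understood. The ties in a sample of size $n$ follow the Ewens formula (Antoniak 1974). With precision $\alpha$, the number of clusters grows like $\alpha\log n$ and is asymptotically normal (Korwar and Hollander 1973; Pitman 2006).

Less is known for priors on a collection $\{G_x:x\in\mathcal X\}$ of random probability measures indexed by predictors (MacEachern 1999; Quintana et al. 2022). In the local Dirichlet process (lDP) of Chung and Dunson (2011), independent $\mathrm{Beta}(1,\alpha)$ sticks and atoms from $G_0$ receive locations drawn from $H$. The measure $G_x$ uses those located in the $\psi$-neighborhood $\eta_x$ of $x$. Their Theorems 1–3 state that $G_x\sim\mathrm{DP}(\alpha G_0)$, and that draws from $G_{x_1}$ and $G_{x_2}$ coincide with probability

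$$\kappa=\frac{2P}{(1+P)\alpha+2},\qquad P=\frac{H(\eta_{x_1}\cap\eta_{x_2})}{H(\eta_{x_1}\cup\eta_{x_2})},\tag{1}$$

the correlation of the two measures being $(\alpha+1)\kappa$. They leave open the properties of the induced partition and the role of $\psi$ in it.

Griffin and Steel (2010) retain DP marginals with balls of random radius. The kernel stick-breaking process of Dunson and Park (2008) allows general kernels, but gives up DP marginals. Dirichlet or Pitman–Yor marginals are also available from copulas (Barrientos et al. 2012), products of beta variables (Bassetti et al. 2014) and normalized random measures (Lijoi et al. 2014).

For finitely many groups, Franzolini et al. (2025) give a general framework for the induced partitions. Partition laws and cluster asymptotics are known for hierarchical priors (Camerlenghi et al. 2019; Favaro et al. 2025). The closest result for a construction of the lDP type is due to D'Angelo et al. (2025), who thin a common stick-breaking sequence. For two groups they bound the growth of the expected number of clusters between $\alpha\log n$ and $2\alpha\log n$, and give an exact mean when thinning affects only an initial segment. Without predictors there is a detailed theory of regenerative compositions (Gnedin and Pitman 2005; James 2006) and of the Bernoulli sieve (Gnedin 2004; Gnedin et al. 2009), on which we draw.

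Three questions remain for local stick-breaking: (1) whether exact marginals can be kept with a general kernel; (2) what the joint law is beyond second moments; (3) how many clusters there are when the predictors vary. This article answers all three. The answers to (1) and (2) contain Theorems 1–3 of Chung and Dunson (2011). The answer to (3) shows behavior that the marginals do not reveal. For example, with uniform predictors on $[0,1]$ and $H$ uniform on $[-\psi,1+\psi]$, $\psi\le1/2$, the expected number of clusters is

$$\alpha\Big(1+\frac1{2\psi}\Big)\log n+\Big(\frac1\psi+\frac23\Big)\sqrt{\frac{2\alpha\log n}{\pi}}+o(\sqrt{\log n}),\tag{2}$$

and the fluctuations are not Gaussian.

Section 2 sets up a class of priors containing the lDP. Section 3 gives the kernel extension and the joint law. Section 4 treats the number of clusters, Sect. 5 gives examples, and Sect. 6 is a discussion. All proofs are in the Appendix.

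## 2 Poisson stick-breaking priors

### 2.1 Definition

Following Griffin and Steel (2006, 2010), we order the sticks by a Poisson process. Let $\mathcal X\subset\mathbb R^p$ be Borel, $(\mathcal Z,\nu)$ a $\sigma$-finite standard Borel space of marks, and $G_0$ a non-atomic probability measure on a Polish space. Let $v:\mathcal X\times\mathcal Z\to[0,1)$ be Borel, with $0<\int v(x,z)\nu(dz)<\infty$ for each $x$.

**Definition 1** Let $\mathcal N=\{(t_h,z_h)\}$ be a Poisson process on $(0,\infty)\times\mathcal Z$ with intensity $dt\,\nu(dz)$, and let $\theta_h$ be iid from $G_0$, independently of $\mathcal N$. A *Poisson stick-breaking prior* is the law of

$$G_x=\sum_hp_h(x)\delta_{\theta_h},\qquad p_h(x)=v(x,z_h)\prod_{l:\,t_l<t_h}\{1-v(x,z_l)\},\qquad x\in\mathcal X.$$

Multiplying $\nu$ by a constant does not change the prior. If $\nu$ is finite, the marks listed in time order are iid.

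**Lemma 1** *For each $x$, $\sum_hp_h(x)=1$ almost surely.*

Given $\{G_x\}$, let $\phi_i\sim G_{x_i}$ independently for $i=1,\dots,n$. We write $\Pi_n$ for the partition of $\{1,\dots,n\}$ generated by ties, and $|\Pi_n|$ for its number of blocks.

### 2.2 Pitman–Yor marginals

Fix $\alpha>0$ and $0\le\sigma<1$, and let $(a)_j$ denote the rising factorial. The Pitman–Yor process $\mathrm{PY}(\sigma,\alpha,G_0)$ is characterized by the following property of its samples (Pitman 2006). A partition $\pi$ with $k$ blocks has probability

$$\frac{\prod_{j=0}^{k-1}(\alpha+j\sigma)}{(\alpha)_n}\prod_{B\in\pi}(1-\sigma)_{|B|-1},\tag{3}$$

and the blocks carry independent values from $G_0$. The case $\sigma=0$ is $\mathrm{DP}(\alpha G_0)$. Put

$$T(s)=s^{-\sigma}(1-s)^\alpha,\qquad 0<s<1.$$

The next criterion concerns one predictor value and is due to Gnedin and Pitman (2005, Sects. 5, 7 and 8). A short proof is included for completeness.

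**Lemma 2** *$G_x\sim\mathrm{PY}(\sigma,\alpha,G_0)$ if and only if there is $c>0$ such that $\nu\{z:v(x,z)>s\}=cT(s)$ for all $s\in(0,1)$.*

## 3 Kernel local processes

### 3.1 Formulation

Let $H$ be a $\sigma$-finite measure on a standard Borel space of locations. Let $K(x,\gamma)\in[0,\infty)$ be any Borel kernel such that

$$0<P_x=\int K(x,\gamma)H(d\gamma)<\infty\quad\text{for all }x.$$

Extend the inverse of $T$ by setting $T^{-1}(y)=0$ for $y\ge T(0+)$, including $y=\infty$.

**Definition 2** The *kernel local process* $\mathrm{KLP}(\sigma,\alpha,G_0,H,K)$ is the Poisson stick-breaking prior with marks $z=(\gamma,u)$, $u>0$, and

$$\nu(dz)=H(d\gamma)\,du,\qquad v(x,z)=T^{-1}\{u/K(x,\gamma)\}.\tag{4}$$

For $\sigma=0$ the stick is $[1-\{u/K(x,\gamma)\}^{1/\alpha}]_+$. If also $K(x,\gamma)=1(\gamma\in\eta_x)$, only marks with $u<1$ matter. Since $1-u^{1/\alpha}$ is $\mathrm{Beta}(1,\alpha)$ for uniform $u$, this case is exactly the lDP.

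**Theorem 1** *Let $\{G_x\}\sim\mathrm{KLP}(\sigma,\alpha,G_0,H,K)$.*

*(a) For every $K$, $H$ and $x$, $G_x\sim\mathrm{PY}(\sigma,\alpha,G_0)$.*

*(b) If $K(x,\cdot)K(x',\cdot)=0$ $H$-almost everywhere, then $G_x$ and $G_{x'}$ are independent.*

*(c) Suppose that $\sigma=0$, $H$ is finite, $K\le1$, and each $K(\cdot,\gamma)$ is continuous. Then, almost surely, all $G_x$ are probability measures and $x\mapsto G_x$ is continuous in total variation.*

A continuous kernel with compact support therefore keeps the DP marginals and the long-range independence of the lDP, and removes its jumps.

The form (4) is essentially forced. Suppose that sticks $g\{K(x,\gamma),u\}$, with $g$ non-increasing in $u$, give $\mathrm{PY}(\sigma,\alpha,G_0)$ marginals for all $K$ and $H$. Lemma 2 applied to a constant kernel $K\equiv a>0$ gives $g(a,u)=T^{-1}\{u/c(a)\}$. This is (4) for a transformed kernel.

### 3.2 Joint law, moments and correlation

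Fix $x_1,\dots,x_n$, not necessarily distinct, and write $v_i=v(x_i,\cdot)$. For subsets $S,B,R$ of $\{1,\dots,n\}$, with $B$ non-empty and disjoint from $R$, define

$$\lambda(S)=\int\Big\{1-\prod_{i\in S}(1-v_i)\Big\}d\nu,\qquad q(B,R)=\int\prod_{i\in B}v_i\prod_{i\in R}(1-v_i)\,d\nu.$$

**Theorem 2** *Under any Poisson stick-breaking prior, a partition $\pi$ with $k$ blocks has probability*

$$\Pr(\Pi_n=\pi)=\sum_{(B_1,\dots,B_k)}\ \prod_{j=1}^k\frac{q(B_j,\,B_{j+1}\cup\dots\cup B_k)}{\lambda(B_j\cup\dots\cup B_k)},\tag{5}$$

*where the sum runs over the orderings of the blocks. For measurable sets $A_1,\dots,A_n$,*

$$E\prod_{i=1}^nG_{x_i}(A_i)=\sum_\pi\Pr(\Pi_n=\pi)\prod_{B\in\pi}G_0\Big(\bigcap_{i\in B}A_i\Big).\tag{6}$$

*For the lDP, with $N_S(\gamma)=\#\{i\in S:\gamma\in\eta_{x_i}\}$,*

$$\lambda(S)=\int\frac{N_S(\gamma)}{\alpha+N_S(\gamma)}H(d\gamma),\qquad q(B,R)=\int_{\bigcap_{i\in B}\eta_{x_i}}\frac{\alpha\,|B|!}{(\alpha+N_R(\gamma))_{|B|+1}}H(d\gamma).\tag{7}$$

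The variables $G_x(A)$ are bounded, so (6) determines all finite-dimensional distributions. When the $x_i$ coincide, (5) is the product formula of Gnedin and Pitman (2005), whose coin-tossing argument we extend to unequal coins. Taking $n=2$ gives the following.

**Corollary 1** *Consider a KLP with $\sigma=0$. Let $K_-$ and $K_+$ be the minimum and maximum of $K(x_1,\cdot)$ and $K(x_2,\cdot)$, and put*

$$\chi=\int_{K_->0}K_-\{\alpha+2-\alpha(K_-/K_+)^{1/\alpha}\}\,dH.$$

*Then, for $0<G_0(A)<1$,*

$$\Pr(\phi_1=\phi_2)=\frac{\chi}{(\alpha+2)(P_{x_1}+P_{x_2})-\chi}=\frac{\mathrm{Corr}\{G_{x_1}(A),G_{x_2}(A)\}}{\alpha+1}.$$

For an indicator kernel, $\chi=2H(\eta_{x_1}\cap\eta_{x_2})$ and we recover (1).

## 4 Number of clusters

### 4.1 Fixed designs

From now on, neighborhoods are open Euclidean balls. Let $\omega_\psi$ be the volume of a ball of radius $\psi$, and put $N(\gamma)=\#\{i\le n:|x_i-\gamma|<\psi\}$. Let $e(N)=\sum_{j=0}^{N-1}\alpha/(\alpha+j)$, the expected number of clusters in $N$ draws from a DP.

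**Theorem 3** *Consider the lDP with $H$ uniform on a bounded set containing the $\psi$-balls around $x_1,\dots,x_n$. There is a constant $C$, depending only on $\alpha$ and $p$, such that for all $n$, $\psi$ and $x_1,\dots,x_n$,*

$$0\le E|\Pi_n|-\frac1{\omega_\psi}\int e\{N(\gamma)\}\,d\gamma\le\frac C{\omega_\psi}\int\sqrt{\log^+N(\gamma)}\,d\gamma.$$

The uniformity allows $\psi$ to vary with $n$. On a regular grid in $[0,1]^p$, with $\psi\to0$ and $n\psi^p\to\infty$, the theorem gives $E|\Pi_n|\sim\alpha\omega_\psi^{-1}\log(n\omega_\psi)$. Expansion (2) shows that the square root in the error cannot be replaced by a function of smaller order.

### 4.2 Random designs

Now let $x_1,x_2,\dots$ be iid from $Q$, independently of the prior. Define

$$\xi(x,z)=-\log\{1-v(x,z)\},\qquad \mu(x)=\int\xi(x,z)\nu(dz),\qquad S_t(x)=\sum_{t_h\le t}\xi(x,z_h).$$

Let $\mathcal X(z)$ be the closure of $\{x\in\mathcal X:v(x,z)>0\}$. Marks for which this set is empty have no effect, and are removed from $\mathcal Z$.

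**Condition 1** The set $\mathcal X$ is compact, $\nu$ is finite, and:

(a) $\{\xi(x,\cdot):x\in\mathcal X\}$ is a VC-subgraph class with an envelope in $L^4(\nu)$, and $x\mapsto\xi(x,\cdot)$ is continuous in $L^2(\nu)$;

(b) $\mu$ is Lipschitz;

(c) there is a $\nu$-integrable function $\beta\ge1$ such that $\int_{|x'-x|\le\delta}v(x',z)Q(dx')\ge\delta^{\beta(z)}$ for all $z$, all $x\in\mathcal X(z)$ and all $0<\delta\le1/2$.

Put $m(z)=\min_{x\in\mathcal X(z)}\mu(x)$, let $\mathcal X^*(z)$ be the set of minimizers, and define

$$\tau(z)=1/m(z),\qquad\alpha_*=\int\tau(z)\nu(dz).$$

Let $W$ be Gaussian white noise with control measure $dt\,\nu(dz)$, and set

$$W_0=\int1\{t\le\tau(z)\}\,W(dt,dz),\qquad Y(s,x)=\int1(t\le s)\,\xi(x,z)\,W(dt,dz).$$

We use a continuous version of $Y$, which exists by Lemma 4 in the Appendix.

**Theorem 4** *Suppose that a Poisson stick-breaking prior satisfies Condition 1. Then $|\Pi_n|/\log n\to\alpha_*$ almost surely, and*

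$$\frac{|\Pi_n|-\alpha_*\log n}{\sqrt{\log n}}\ \xrightarrow{d}\ \zeta=W_0+\int\tau(z)\max_{x\in\mathcal X^*(z)}\{-Y(\tau(z),x)\}\,\nu(dz),\tag{8}$$

*with convergence of the means. Moreover $E\zeta\ge0$, and the following are equivalent:*

*(i) $\zeta$ is Gaussian, possibly degenerate;*

*(ii) $E\zeta=0$;*

*(iii) for $\nu$-almost every $z$, any two points $x,x'\in\mathcal X^*(z)$ satisfy $v(x,\cdot)=v(x',\cdot)$ $\nu$-almost everywhere.*

To interpret (8), note that an atom is likely to be used when the unbroken stick $e^{-S_t(x)}$ is well above $1/n$ somewhere in its neighborhood. What matters is the point where the stick is longest. If several points have the same smallest drift $\mu$, their fluctuations compete, and a maximum appears. For a single predictor value with a DP marginal, (8) is the classical $N(0,\alpha)$ limit.

The next condition covers the lDP as well as Gaussian, triangular and Epanechnikov kernels.

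**Condition 2** The set $\mathcal X$ is compact and convex with non-empty interior, and $Q$ has a density bounded away from zero on $\mathcal X$. The measure $H$ has a bounded density and bounded support. The kernel is $K(x,\gamma)=K_0(|x-\gamma|)$, where $K_0$ is non-increasing, right-continuous and log-concave, with $K_0(0)=1$ and $K_0(\infty)=0$.

**Lemma 3** *For a KLP with $\sigma=0$, Condition 2 implies Condition 1, and $\mu(x)=P_x/\alpha$.*

The isotropic specification recommended by Chung and Dunson (2011) makes $\mu$ constant, so that all points of a neighborhood compete.

**Corollary 2** *In the setting of Lemma 3, suppose that $K_0$ has bounded support and that $H$ is uniform on a set containing the supports of all $K(x,\cdot)$, $x\in\mathcal X$. Then*

$$\alpha_*=\alpha\,\frac{\int K_0\{\mathrm{dist}(\gamma,\mathcal X)\}\,d\gamma}{\int K_0(|\gamma|)\,d\gamma},$$

*$E\zeta>0$, and $\zeta$ is not Gaussian. For the lDP, $\alpha_*=\alpha\,\mathrm{vol}\{\gamma:\mathrm{dist}(\gamma,\mathcal X)<\psi\}/\omega_\psi$.*

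Under Condition 2, neither $\alpha_*$ nor the law of $\zeta$ depends on the density of $Q$.

### 4.3 Positive discount

For $\sigma>0$ the growth is polynomial, and $Q$ enters the limit.

**Theorem 5** *Consider a KLP with $0<\sigma<1$, finite $H$, $K\le1$ and $\inf_xP_x>0$. For any $Q$,*

$$\frac{|\Pi_n|}{n^\sigma}\to\Gamma(1-\sigma)\int_0^\infty\!\!\int\Big\{\int K(x,\gamma)^{1/\sigma}e^{-S_t(x)}Q(dx)\Big\}^\sigma H(d\gamma)\,dt\quad\text{in }L^1.$$

For a point mass $Q$, the limit is the exponential functional found by Gnedin et al. (2006).

## 5 Examples

*Case 1.* Take the lDP with $\mathcal X=[0,1]$, $\psi\le1/2$, uniform $Q$, and $H$ uniform on $[-\psi,1+\psi]$. This is the design used in the simulations of Chung and Dunson (2011), here with fixed $\alpha$. Rescale $\nu$ to $d\gamma\,du/(2\psi)$, so that $\tau\equiv\alpha$ and $\alpha_*=\alpha\{1+1/(2\psi)\}$.

Inside a ball, $\xi=-\alpha^{-1}\log u$, whose second moment is $2/\alpha^2$. Hence

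$$\mathrm{Var}\{\alpha Y(\alpha,x)-\alpha Y(\alpha,x')\}=2\alpha|x-x'|/\psi\qquad\text{for }|x-x'|\le2\psi.$$

On an interval of length $\ell\le2\psi$, the centered process $-\alpha Y(\alpha,\cdot)$ thus has Brownian increments. Its expected maximum is $2\sqrt{\alpha\ell/(\pi\psi)}$. The length $\ell(\gamma)$ of $[\gamma-\psi,\gamma+\psi]\cap[0,1]$ satisfies $\int\sqrt{\ell(\gamma)}\,d\gamma=\sqrt{2\psi}\,(1+2\psi/3)$. Therefore $E\zeta=(1/\psi+2/3)\sqrt{2\alpha/\pi}$, which proves (2).

*Case 2.* In the Bernoulli-thinned DP of D'Angelo et al. (2025) with two groups, group $j$ keeps each $\mathrm{Beta}(1,\alpha)$ stick independently with probability $r_j\in(0,1)$. Let the group labels be iid, each having positive probability. Condition 1 holds because $\mathcal X$ is finite and, for a beta variable $V$, both $\log V$ and $\log(1-V)$ have all moments. Here $\mu(j)=r_j/\alpha$, so

$$\alpha_*=\alpha\Big\{(1-r_2)+(1-r_1)+\frac{r_1r_2}{\min(r_1,r_2)}\Big\}=\alpha\{2-\min(r_1,r_2)\}.$$

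This identifies the constant between their bounds $\alpha$ and $2\alpha$. The limit law is Gaussian if and only if $r_1\ne r_2$.

## 6 Discussion

The marginal DP property of the lDP does not depend on sharp neighborhoods. It holds for every kernel once the kernel acts on the intensity of the sticks, and the joint law remains explicit. Marginal laws are nevertheless a poor guide to the partition, whose growth constant depends on the geometry and whose fluctuations can be non-Gaussian. This matters when $\alpha$ and $\psi$ are elicited from a prior guess of the number of clusters, since the second term of (2) is smaller than the first only by a factor of order $(\log n)^{-1/2}$.

All results here concern the prior. Posterior contraction rates and the posterior number of clusters in lDP mixtures are not addressed.

## Appendix

We use the marking theorem, the Mecke formula and the isometry for compensated Poisson integrals; see Last and Penrose (2017) for background. Suprema over $x$ of jointly Borel functions are universally measurable, and measures are completed where needed. Constants $c,C>0$ may change from line to line.

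*Proof of Lemma 1* Fix $x_1,\dots,x_n$. Mark each point of $\mathcal N$ with a set $I_h$ that contains each $i$ independently with probability $v_i(z_h)$. For non-empty $I$, the times at which $I_h=I$ form independent homogeneous Poisson processes. The times with $i\in I_h$ have rate $\int v_i\,d\nu\in(0,\infty)$, so there is a first such point $h(i)$. The $t_h$ are almost surely distinct. Given $\mathcal N$, the $h(i)$ are therefore independent, with $\Pr\{h(i)=h\mid\mathcal N\}=p_h(x_i)$. These probabilities must sum to one. ∎

*Proof of Lemma 2* We use (5) and (6), whose proofs below depend only on the preceding construction. Let all $x_i$ equal $x$, and suppose that the tail is $cT$. For a polynomial $g$ with $g(0)=0$, we have $\int g(v)\,d\nu=c\int_0^1g'(s)T(s)\,ds$. With $|B|=b$, $|R|=r$ and $n=b+r$, beta integrals give

$$\lambda(B\cup R)=\frac{cn\,\Gamma(1-\sigma)\Gamma(n+\alpha)}{\Gamma(n+\alpha+1-\sigma)},\qquad q(B,R)=\frac{c(b\alpha+r\sigma)\Gamma(b-\sigma)\Gamma(r+\alpha)}{\Gamma(n+\alpha+1-\sigma)}.\tag{9}$$

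Thus

$$\frac{q(B,R)}{\lambda(B\cup R)}=\frac{b\alpha+r\sigma}{n}\,(1-\sigma)_{b-1}\frac{(\alpha)_r}{(\alpha)_n}.$$

The factors $(b\alpha+r\sigma)/n$, summed over the $k$ choices of a first block, give $\alpha+(k-1)\sigma$. Induction on $k$ in (5) yields (3), and (6) then identifies the law of $G_x$.

Conversely, suppose that $G_x\sim\mathrm{PY}(\sigma,\alpha,G_0)$, and put $M_j=\int v(x,z)^j\nu(dz)$. Let $a_n$ be the probability of a single block under (3). By (5),

$$M_n=a_n\sum_{j=1}^n(-1)^{j+1}\binom njM_j.$$

Since $a_n<1$ for $n\ge2$, these equations determine all $M_n$ from $M_1$. By the first part, the measure with tail $cT$ and first moment $M_1$ satisfies the same equations. If $\nu_x$ is the image of $\nu$ under $v(x,\cdot)$, the finite measure $s\,\nu_x(ds)$ on $[0,1]$ is determined by its moments. Hence $\nu_x$ has tail $cT$. ∎

*Proof of Theorem 1* For $0<s<1$, we have $v(x,z)>s$ exactly when $u<K(x,\gamma)T(s)$. This set has measure $P_xT(s)$, so Lemma 2 gives (a). In (b), the two measures are functions of the marked Poisson process on sets that are disjoint up to a null set.

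For (c), the marks with $u<1$ form an iid sequence, and every $p_h$ is continuous. Fix $x_0$. By continuity of $v(\cdot,z)$ and monotone convergence, there are $\varepsilon>0$ and a neighborhood $O$ of $x_0$ with $\nu\{z:\inf_Ov(\cdot,z)\ge\varepsilon\}>0$. Almost surely infinitely many marks lie in this set. Hence

$$1-\sum_{h\le j}p_h(x)=\prod_{h\le j}\{1-v(x,z_h)\}\to0$$

uniformly on $O$. Countably many such neighborhoods cover $\mathcal X$. The series for $G_x$ therefore converges locally uniformly in total variation and has mass one. ∎

*Proof of Theorem 2* In the construction of Lemma 1, take $\phi_i=\theta_{h(i)}$. Suppose that the subjects in $S$ are still unallocated. Points with $I_h\cap S\ne\emptyset$ arrive at rate $\lambda(S)$, and those with $I_h\cap S=B$ arrive at rate $q(B,S\setminus B)$. By the strong Markov property, the next block is $B$ with conditional probability $q(B,S\setminus B)/\lambda(S)$ given the past. Multiplying and summing over orderings gives (5).

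Different blocks receive independent values from $G_0$, which are almost surely distinct. Since the left side of (6) is $\Pr(\phi_i\in A_i\text{ for all }i)$, (6) follows.

For the lDP and fixed $\gamma$, the subjects with $\gamma\in\eta_{x_i}$ share the stick $T^{-1}(u)$, and the others have stick zero. Integrating over $u$ by (9), with $c=1$ and $\sigma=0$, gives (7). ∎

*Proof of Corollary 1* We have $\int v_i\,d\nu=P_{x_i}/(\alpha+1)$ and

$$\int_0^{K_-}\{1-(u/K_-)^{1/\alpha}\}\{1-(u/K_+)^{1/\alpha}\}\,du=\frac{K_-\{\alpha+2-\alpha(K_-/K_+)^{1/\alpha}\}}{(\alpha+1)(\alpha+2)}.$$

By (5), the tie probability is $\int v_1v_2\,d\nu\big/\int(v_1+v_2-v_1v_2)\,d\nu$, which gives the first equality. By (6), the covariance is the tie probability times $G_0(A)\{1-G_0(A)\}$. Each variance is $G_0(A)\{1-G_0(A)\}/(\alpha+1)$. ∎

*Proof of Lemma 3* Write $\{r\ge0:K_0(r)>u\}=[0,R(u))$ and $\rho=\mathrm{dist}(\gamma,\mathcal X)$. The retained marks are those with $u<K_0(\rho)$, so $\nu$ is finite. Also

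$$\xi(x,z)=\alpha^{-1}\{\log K_0(|x-\gamma|)-\log u\}_+,$$

and integration over $u$ gives $\mu(x)=P_x/\alpha$.

(a) For $r\ge0$, the inequality $r<\xi(x,z)$ is equivalent to

$$|x|^2-2x\cdot\gamma+|\gamma|^2-R(ue^{\alpha r})^2<0.$$

As $x$ varies, the left sides lie in a space of functions of $(z,r)$ of dimension at most $p+2$. The subgraphs therefore form a VC class, with index bounded in terms of $p$. The envelope $-\alpha^{-1}\log u$ has all moments. Spheres are $H$-null and $K_0$ is monotone, so dominated convergence gives continuity in $L^2(\nu)$.

(b) We have $P_x=\int_0^1H\{\gamma:|x-\gamma|<R(u)\}\,du$. A line parallel to $x-x'$ meets the symmetric difference of equal balls around $x$ and $x'$ in length at most $2|x-x'|$. Since $H$ has bounded density and support, $|P_x-P_{x'}|\le C|x-x'|$.

(c) The set where $v(\cdot,z)>0$ is the intersection of $\mathcal X$ with an open ball. On this convex set $\xi(\cdot,z)$ is concave, and hence so is $v(\cdot,z)$. For $x'$ in this set, $x$ in its closure and $0<\varepsilon\le1$, concavity along the segment gives $v(x+\varepsilon(x'-x),z)\ge\varepsilon v(x',z)$. Taking $\varepsilon=\delta/\max(1,\mathrm{diam}\,\mathcal X)$ and changing variables,

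$$\int_{|x'-x|\le\delta}v(x',z)Q(dx')\ge c\,\delta^{p+1}\bar v(z),\qquad\bar v(z)=\int_{\mathcal X}v(x',z)\,dx'>0.$$

We may take $\beta=p+1+\log_2^+\{1/(c\bar v)\}$, provided this is integrable.

Let $0<\varepsilon<1/2$. By convexity, the part of $\mathcal X$ within $\varepsilon$ of the point nearest to $\gamma$ has volume at least $c\varepsilon^p$. If $u\le(1-\varepsilon)K_0(\rho+\varepsilon)$, then $v\ge c\varepsilon$ on that part. Hence

$$\nu\{\bar v<c\varepsilon^{p+1}\}\le C\varepsilon+\int\{K_0(\rho)-K_0(\rho+\varepsilon)\}\,dH.$$

On $\{\rho=0\}$ the integrand is $1-K_0(\varepsilon)\le C\varepsilon$, because $K_0$ is log-concave and positive near zero. The rest of the integral equals

$$\int_0^1H\{\rho>0,\ R(u)-\varepsilon\le\rho<R(u)\}\,du.$$

This is at most $C\varepsilon$, since $\mathrm{vol}\{\rho\le r\}$ is a polynomial in $r\ge0$ by Steiner's formula and $\rho$ is bounded on the support of $H$. So $\log^+(1/\bar v)$ has an exponential tail under $\nu$. ∎

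The remaining proofs use two auxiliary lemmas. Write $\tilde{\mathcal N}=\mathcal N-dt\,\nu(dz)$ and

$$D_t=\sup_x|S_t(x)-t\mu(x)|,\qquad Y_L(s,x)=\frac{S_{Ls}(x)-Ls\mu(x)}{\sqrt L},\qquad W_L=\frac{\tilde{\mathcal N}\{t\le L\tau(z)\}}{\sqrt L}.$$

**Lemma 4** *Let $\mathcal X$ be compact and $\nu$ finite, and assume Condition 1(a). Then*

$$ED_t^4\le C(t+t^2),\tag{10}$$

*where $C$ depends only on the VC index, $\nu(\mathcal Z)$ and the fourth moment of the envelope. With $\bar s=1+\sup\tau$, the pair $(W_L,Y_L)$ converges weakly to $(W_0,Y)$ in $\mathbb R\times\ell^\infty([0,\bar s]\times\mathcal X)$ as $L\to\infty$, and $Y$ has continuous paths.*

*Proof* We use the following facts from van der Vaart and Wellner (1996, Theorems 2.5.2, 2.6.7 and 2.14.1). Let $\mathbb G_j$ be the empirical process of $j$ iid points from $P$, indexed by a Borel-parametrized VC-subgraph class with envelope $F\in L^4(P)$. Then $E\|\mathbb G_j\|^4\le C\,PF^4$, with $C$ depending only on the VC index. Moreover $\mathbb G_j$ converges weakly to a tight Gaussian process with $L^2(P)$-uniformly continuous paths.

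A finite Poisson process consists of a Poisson number $J$ of iid points, with some law $P$, and

$$\int f\,d\tilde{\mathcal N}=\sqrt J\,\mathbb G_Jf+(J-EJ)Pf.$$

Since $EJ^2=EJ+(EJ)^2$ and $E(J-EJ)^4=EJ+3(EJ)^2$, (10) follows.

For the convergence, divide time by $L$ and consider the functions $1(t\le s)\xi(x,z)$ together with $1\{t\le\tau(z)\}$. They form a VC-subgraph class on $(0,\bar s]\times\mathcal Z$. Conditioning on $J$ shows that the two terms above, divided by $\sqrt L$, converge jointly to independent Gaussian limits. Their sum has the covariance of white noise. The paths of $Y$ are continuous because $(s,x)\mapsto1(t\le s)\xi(x,z)$ is continuous in $L^2$. ∎

For iid predictors, define the predictable functions

$$w_t(z)=\int v(x,z)e^{-S_{t-}(x)}Q(dx),\qquad f_n(t,z)=1-\{1-w_t(z)\}^n.$$

The next lemma replaces the number of clusters by a compensator, a device used without predictors by Barbour and Gnedin (2006).

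**Lemma 5** *Let $g$ be the indicator of a deterministic set of finite $dt\,d\nu$ measure. If the right side is finite, then*

$$E\Big(|\Pi_n|-\iint f_n\,dt\,d\nu-\int g\,d\tilde{\mathcal N}\Big)^2\le2E\iint|f_n-g|\,dt\,d\nu.$$

*Proof* Given $\mathcal N$, the subjects independently choose point $h$ with probability $w_{t_h}(z_h)$. Thus $E(|\Pi_n|\mid\mathcal N)=\int f_n\,d\mathcal N$. The occupancy indicators are negatively correlated, since $(1-a-b)^n\le(1-a)^n(1-b)^n$. So the conditional variance is at most $\int f_n(1-f_n)\,d\mathcal N$.

The expression being squared is the sum of $|\Pi_n|-\int f_n\,d\mathcal N$ and $\int(f_n-g)\,d\tilde{\mathcal N}$, which are orthogonal. By the Mecke formula and the isometry, its second moment is at most $E\iint\{f_n(1-f_n)+(f_n-g)^2\}\,dt\,d\nu$. Each of the two terms in braces is at most $|f_n-g|$. ∎

*Proof of Theorem 3* Rescale space so that $\psi=1$. Locations outside the balls around the $x_i$ are irrelevant, so we may take $H(d\gamma)=d\gamma/\omega_1$ on $\mathbb R^p$. Then $\mu\equiv1/\alpha$, and the law of $S_t(x)$ does not depend on $x$. The Mecke formula gives $E|\Pi_n|=\omega_1^{-1}\int F(\gamma)\,d\gamma$, where

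$$F(\gamma)=\int_0^1\!\!\int_0^\infty E\Big[1-\prod_{i:|x_i-\gamma|<1}\big\{1-(1-u^{1/\alpha})e^{-S_t(x_i)}\big\}\Big]dt\,du.$$

Let $F_N$ be this integral when the product has $N$ factors with a common predictor value. Applying the formula to $N$ subjects at one point, Theorem 1(a) gives $F_N=e(N)$. For any design the factors are non-negative and identically distributed. Hölder's inequality therefore gives $F(\gamma)\ge e\{N(\gamma)\}$, with equality if $N(\gamma)\le1$.

Now let $N=N(\gamma)\ge2$ and $L=\log N$. Define $D_t$ with the supremum over the closed unit ball around $\gamma$. Only locations within distance 2 of $\gamma$ contribute. By part (a) of the proof of Lemma 3, (10) holds with a constant depending only on $\alpha$ and $p$.

The quantity in square brackets is at most $\min\{1,\exp(L-t/\alpha+D_t)\}$. Substituting $t=\alpha(L+r)$ for $t>\alpha L$,

$$F(\gamma)\le\alpha L+\alpha\int_0^\infty\big[e^{-r/2}+\Pr\{D_{\alpha(L+r)}>r/2\}\big]dr.$$

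The probability is at most $\min\{1,C(L+r)^2/r^4\}$. Splitting the integral at $r=\sqrt L$ and using $L\ge\log2$, we obtain $F(\gamma)\le\alpha L+C\sqrt L$. Finally,

$$e(N)\ge\alpha\log(1+N/\alpha)\ge\alpha L-C\sqrt L.$$

Integration over $\gamma$ completes the proof. ∎

*Proof of Theorem 4* As for the Bernoulli sieve (Gnedin et al. 2009), we compare occupancy with a passage over the level $L=\log n$. Here the passage time depends on the mark. Assume $L\ge2$. Since $\mu$ is positive and continuous, $m$ and $\tau$ are bounded above and away from zero. For a mark $z$, write

$$t=L\tau(z)+y\sqrt L,\qquad h_n(y,z)=f_n(t,z)-1(y\le0),$$

with $h_n=0$ when $t\le0$. For fixed $t$, almost surely $S_{t-}=S_t$ on $\mathcal X$. We often omit the argument $z$.

*Step 1: tail bounds.* Note that $tm=L+my\sqrt L$. We have

$$-my\sqrt L-D_t-\beta\log L-Ct/L\ \le\ \log(nw_t)\ \le\ -my\sqrt L+D_t.\tag{11}$$

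The upper bound holds because $\mu\ge m$ on $\mathcal X(z)$. For the lower bound, restrict the integral defining $w_t$ to a ball of radius $1/L$ around a point of $\mathcal X^*(z)$, and use Conditions 1(b) and 1(c).

For $|y|\ge1$ we have $t\le CL|y|$, so (10) gives

$$\Pr(D_t>m|y|\sqrt L/3)\le C/y^2.$$

Work outside this event. If $y\ge1$, then $f_n\le nw_t\le e^{-my\sqrt L/3}$. If $y\le-C_1\beta$ with $C_1$ a sufficiently large constant, then $t\le CL$ and $\beta\log L+Ct/L\le m|y|\sqrt L/3$. In that case (11) gives $1-f_n\le1/(nw_t)\le e^{-m|y|\sqrt L/3}$. Consequently, uniformly in $n$ and $z$,

$$E|h_n(y,z)|\le C/y^2\ \text{ for }|y|\ge C_1\beta(z),\qquad\int E|h_n(y,z)|\,dy\le C\beta(z).\tag{12}$$

Apply Lemma 5 with $g=1\{t\le L\tau(z)\}$. By (12) its right side is $O(\sqrt L)$. Hence

$$\frac{|\Pi_n|-\alpha_*L}{\sqrt L}-W_L-\iint h_n(y,z)\,dy\,\nu(dz)\to0\quad\text{in }L^2.\tag{13}$$

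*Step 2: the passage time.* Put $U_L(z)=\tau\sup_{x\in\mathcal X^*(z)}\{-Y_L(\tau,x)\}$. By (10), $EU_L(z)^4\le C$. We claim that, for fixed $z$ and $y$,

$$L^{-1/2}\log(nw_t)=m(U_L-y)+o_P(1).\tag{14}$$

By Lemma 4, $Y_L$ is bounded in probability and asymptotically equicontinuous. Also $t/L\to\tau$. For the upper bound,

$$L^{-1/2}\log(nw_t)\le-my+\sup_{x\in\mathcal X(z)}\Big[-\frac t{\sqrt L}\{\mu(x)-m\}-Y_L(t/L,x)\Big].$$

Fix $\delta>0$. On the points of $\mathcal X(z)$ at distance at least $\delta$ from $\mathcal X^*(z)$, compactness bounds $\mu-m$ away from zero. The supremum over these points tends to $-\infty$ in probability. For large $L$, the supremum over the other points is at most $mU_L$ plus the modulus of continuity of $Y_L$ at scale $2\delta$. Letting $L\to\infty$ and then $\delta\to0$ proves the upper bound in (14).

For the lower bound, the restriction used in (11) gives, for every $x\in\mathcal X^*(z)$,

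$$L^{-1/2}\log(nw_t)\ge-my-\frac{\beta\log L+Ct/L}{\sqrt L}-\sup_{|x'-x|\le1/L}Y_L(t/L,x').$$

Taking the supremum over $x$ and using equicontinuity proves (14).

Since $1-e^{-nw_t}\le f_n\le nw_t$, (14) implies that, for each $\varepsilon>0$,

$$E\big[\,|f_n(t,z)-1(y\le U_L)|\,1(|y-U_L|>\varepsilon)\big]\to0.$$

The excluded values of $y$ have Lebesgue measure $2\varepsilon$. By bounded convergence, $E\int_{-a}^a|f_n-1(y\le U_L)|\,dy\to0$ for every $a>0$. The integral $\int_{-a}^a\{1(y\le U_L)-1(y\le0)\}\,dy$ equals $U_L$ truncated at $\pm a$. Letting $a\to\infty$, and using (12) and the moment bound on $U_L$, we obtain

$$E\Big|\int h_n(y,z)\,dy-U_L(z)\Big|\to0.$$

The left side is at most $C\beta(z)$, so its integral with respect to $\nu$ also tends to zero.

*Step 3: convergence.* Define

$$\Phi(a,f)=a+\int\tau(z)\sup_{x\in\mathcal X^*(z)}\{-f(\tau(z),x)\}\,\nu(dz).$$

By (13) and Step 2,

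$$\frac{|\Pi_n|-\alpha_*L}{\sqrt L}-\Phi(W_L,Y_L)\to0\quad\text{in }L^1.$$

The map $\Phi$ is Lipschitz in the supremum norm, so Lemma 4 gives (8). The variables $\Phi(W_L,Y_L)$ are bounded in $L^2$, so the means converge.

In particular $E\big||\Pi_n|/L-\alpha_*\big|\le C/\sqrt L$, which is summable along $n_j=\lceil\exp(j^4)\rceil$. Almost sure convergence holds along this sequence. It extends to all $n$ because $|\Pi_n|$ is non-decreasing and $\log n_{j+1}/\log n_j\to1$.

*Step 4: normality.* The expected maximum of centered variables is non-negative, so $E\zeta\ge0$. For two centered variables, the expected maximum is half the expected absolute difference. Also

$$\mathrm{Var}\{Y(\tau,x)-Y(\tau,x')\}=\tau\int\{\xi(x,\cdot)-\xi(x',\cdot)\}^2d\nu.$$

With path continuity, these facts show that (ii) and (iii) are equivalent. Under (iii), the maximum in (8) can be replaced by evaluation at the lexicographically first point of $\mathcal X^*(z)$. Then $\zeta$ is a continuous linear functional of $X=(W_0,Y)$, and (i) holds.

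It remains to show that (i) implies (ii). On the separable Banach space $\mathbb R\times C([0,\bar s]\times\mathcal X)$, the map $\Phi$ is continuous, subadditive and positively homogeneous. By the Hahn–Banach theorem, $\Phi=\max_{\ell\in\Lambda}\ell$ for a weak-* compact, metrizable set $\Lambda$ of continuous linear functionals. Put $s^2=\sup_\Lambda\mathrm{Var}\,\ell(X)$. If $s=0$ then $\zeta=0$, so assume $s>0$.

The centered Gaussian process $\ell\mapsto\ell(X)$ is continuous on $\Lambda$ and bounded by the integrable variable $C\|X\|$. Given $\varepsilon>0$, dominated convergence and compactness give a finite cover of $\Lambda$ by sets on which its expected supremum is at most $\varepsilon$.

The Borell–TIS inequality (Adler and Taylor 2007, Theorem 2.1.1) applies to a bounded centered Gaussian process with variances at most $s^2$. It states that the supremum exceeds its mean by $r>0$ with probability at most $e^{-r^2/(2s^2)}$. Summing over the cover,

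$$\Pr(\zeta>r)\le C_\varepsilon\exp\{-(r-\varepsilon)^2/(2s^2)\},\qquad r>\varepsilon.\tag{15}$$

Suppose that $\zeta\sim N(a,s_1^2)$. Since $\zeta\ge\ell(X)$ for every $\ell\in\Lambda$, comparison of upper tails gives $s_1\ge s$. Letting $r\to\infty$ in (15) then forces $s_1=s$ and $a\le\varepsilon$. As $\varepsilon$ is arbitrary and $a=E\zeta\ge0$, we conclude that $E\zeta=0$. ∎

*Proof of Corollary 2* Here $P_x$ is constant, so $\tau\equiv\alpha/P_x$ and $\mathcal X^*(z)=\mathcal X(z)$. Since $\nu(\mathcal Z)=\int K_0\{\mathrm{dist}(\gamma,\mathcal X)\}H(d\gamma)$, the formula for $\alpha_*$ follows. Every $\mathcal X(z)$ has more than one point. Distinct translates of a non-zero function with bounded support differ on a set of positive measure. Hence (iii) of Theorem 4 fails. ∎

*Proof of Theorem 5* Let $J_t(\gamma)=\int K(x,\gamma)^{1/\sigma}e^{-S_{t-}(x)}Q(dx)$. For fixed $\gamma$, replacing $S_{t-}$ by $S_t$ changes this monotone function of $t$ at only countably many times. By (4),

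$$v=(K/u)^{1/\sigma}(1-v)^{\alpha/\sigma}.$$

Substitute $u=n^\sigma r$. Then $nv\le(K/r)^{1/\sigma}$, and $nv$ converges to this bound. It follows that

$$f_n\to1-\exp(-r^{-1/\sigma}J_t),\qquad f_n\le\min(1,r^{-1/\sigma}J_t).$$

The integrals of the two right sides over $r>0$ are $\Gamma(1-\sigma)J_t^\sigma$ and $J_t^\sigma/(1-\sigma)$.

We have $Ee^{-S_t(x)}=\exp\{-tP_x\int_0^1T(s)\,ds\}$. Jensen's inequality therefore gives $EJ_t^\sigma\le e^{-ct}$, uniformly in $\gamma$. By dominated convergence, $n^{-\sigma}\iint f_n\,dt\,d\nu$ converges in $L^1$ to the stated limit. Lemma 5 with $g=0$ gives $E(|\Pi_n|-\iint f_n\,dt\,d\nu)^2=O(n^\sigma)$, which completes the proof. ∎
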